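# Optimal bounds for the mean and the variance of the histogram self distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The histogram self distance is the $L_1$ distance between the histograms, on $K$ fixed bins, of two independent samples of sizes $N\le M$ from one distribution. With $h=1/N+1/M$, Cao and Petzold gave the large-sample bounds $\sqrt{2Kh/\pi}$ for its mean and $(1-2/\pi)Kh$ for its variance. This paper establishes bounds that are uniform in $K$ and in the distribution. The mean is at most $\sqrt{2Kh/e}$ for all sample sizes. The variance is at most $(1-1/\pi)^2h$ once $N$ exceeds an absolute constant. Neither constant can be lowered. The conjectured variance $(1-2/\pi)h$ is an asymptotic upper bound, uniformly over distributions, if and only if $K/N\to0$. For $N=M$, the limit of the largest normalized variance is determined for every limiting value of $K/N$.

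## 1. Introduction

Stochastic models of chemical kinetics are usually studied by repeated simulation [1], and two simulation methods are compared through the histograms of their output. Even two ensembles produced by the same method give different histograms. Cao and Petzold [2] named the distance between them the *self distance*. It sets the level below which an observed error cannot be distinguished from sampling noise.

Theorem 4.1 of [2] bounds the mean and the variance of the self distance by applying the central limit theorem in each bin. The required sample size therefore depends on the unknown distribution, and the argument does not cover thinly populated bins, which are common in distribution tails and in multivariate histograms. The variance bound also grows linearly with the number of bins, although Conjecture 4.1 of [2] predicts no growth. This raises two questions. Which bounds hold uniformly in the distribution and in the number of bins? When is the conjectured variance safe to use?

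Our contribution has two parts. For the mean, we find the optimal constant valid for all sample sizes, with a sharper bound when the two sizes are equal. For the variance, we remove the factor $K$ and find the optimal large-sample constant for every ratio of sample sizes. We also determine when the conjectured value is an asymptotic upper bound and, for equal sample sizes, the exact transition between the two constants. There are two limitations. The bins must be fixed before sampling, and the absolute sample-size threshold in the optimal variance bound is not computed. A second variance bound, useful when $K\ll N$, is fully explicit.

Section 2 reviews earlier work and fixes notation. Sections 3 and 4 treat the mean and the variance. Section 5 compares the bounds with published measurements, and Section 6 concludes. The lemmas are proved in the appendices.

## 2. Background

### 2.1. The histogram self distance

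Let $K\ge2$ fixed bins have probabilities $p_i$, and put $q_i=1-p_i$. In the proofs we discard bins of probability zero and omit the trivial case in which some $p_i=1$. Take two independent samples of sizes $N\le M$, and set

$$r=N/M,\qquad h=1/N+1/M=(1+r)/N.$$

Let $X_i$ be the count of the first sample in bin $i$, and let $Y_i$ be $r$ times the count of the second. The self distance and its normalized variance are

$$D=\frac1N\sum_i|X_i-Y_i|,\qquad V=\frac{\operatorname{Var}D}{h}.$$

### 2.2. Known bounds

For sufficiently large samples, [2] gives $ED\le\sqrt{2Kh/\pi}$ and $V\le(1-2/\pi)K$, and conjectures $V\approx1-2/\pi$.

For all sample sizes, the Cauchy–Schwarz inequality gives $ED\le\sqrt{(K-1)h}$. See [3,4] for the one-sample problem, and [5] for its sharp asymptotics at fixed $K$. The bounded differences form of the Efron–Stein inequality, used as in Devroye [6], gives $V\le1$. This is the best uniform variance bound that we know of in the literature.

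The value $1-2/\pi$ appears in central limit theorems for well-populated bins, with one sample [7,8] and with two [9]. Those theorems do not give bounds that are uniform in $K$ and $p$. Banić and Elezović [10] recently obtained variance asymptotics at fixed $K$ and $p$ for a different statistic, built from differences between neighboring bins.

### 2.3. A single bin

A *binomial bin* is an independent pair $X\sim\mathrm{Bin}(N,p)$, $Y\sim r\,\mathrm{Bin}(M,p)$, with common mean $\lambda=Np$. A *Poisson bin* is an independent pair $X\sim\mathrm{Poi}(\lambda)$, $Y\sim r\,\mathrm{Poi}(\lambda/r)$, where $\lambda>0$ and $0\le r\le1$. For $r=0$ we take $Y=\lambda$. In both cases put

$$W=X-Y,\quad \sigma^2=\operatorname{Var}W,\quad m=E|W|,\quad C=\operatorname{Cov}(|W|,X+Y),$$

and $\rho=m^2/\sigma^2$, $\gamma=C/\sigma^2$. Thus $\sigma^2=Npq(1+r)$ or $\sigma^2=\lambda(1+r)$, respectively. For a binomial bin we also use

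$$\alpha=\frac{\operatorname{Cov}(|W|,X)}{\operatorname{Var}X},\qquad \beta=\frac{\operatorname{Cov}(|W|,Y)}{\operatorname{Var}Y},\qquad\text{so that}\quad \gamma=\frac{\alpha+r\beta}{1+r}.$$

For a Poisson bin we write $f_j=P(X=j)$ and $g(y)=E(y-X)^+$. Then $m=2Eg(Y)$ and $g(\lambda)=\lambda f_{\lfloor\lambda\rfloor}$.

We use two standard facts about convex order. A binomial variable is dominated by the Poisson variable with the same mean. In a Poisson bin, $Y$ increases in convex order with $r$, because $\Pi(t)/t$ is a reverse martingale for a Poisson process $\Pi$.

We also use the classical formula [11]

$$E|Z|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}Ee^{itZ}}{t^2}\,dt. \tag{1}$$

If $G\ge0$ is even and $2\pi$-periodic, the partial fraction expansion of $1/\sin^2x$ gives

$$\frac2\pi\int_0^\infty\frac{G(t)}{t^2}\,dt=\frac1\pi\int_0^{\pi/2}\frac{G(2x)}{\sin^2x}\,dx. \tag{2}$$

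Finally, let $\varphi(t)=Ee^{itW}$, $\theta=1/(1+r)$ and $u_a(t)=\sigma^2(1-\cos at)/a^2$. Then

$$|\varphi|\le\exp\{-\theta u_1-(1-\theta)u_r\}, \tag{3}$$

with the last term omitted when $r=0$. This is an equality for Poisson bins. For binomial bins it follows from $|q+pe^{it}|^2=1-2pq(1-\cos t)$.

## 3. Mean of the self distance

**Theorem 3.1.** *(a) For all $N,M,K$ and every distribution,*

$$ED\le\sqrt{\frac{2K}{e}\Big(\frac1N+\frac1M\Big)}.$$

*The constant $2/e$ cannot be lowered.*

*(b) If $N=M$, then for all $N,K$ and every distribution,*

$$ED\le2\binom{2N}{N}4^{-N}\sqrt{K-1}<\sqrt{\frac{4(K-1)}{\pi N}}.$$

*The first inequality is an equality for $K=2$ and $p_1=p_2=1/2$.*

**Proof.** (a) By convex order and $\sum\sqrt{p_i}\le\sqrt K$, it suffices to prove that every Poisson bin satisfies

$$Eg(Y)/\sqrt\lambda\le\sqrt{(1+r)/(2e)}. \tag{4}$$

For $r=1$, (1) and $1-\cos t\le t^2/2$ give $m^2\le4\lambda/\pi$. This is a case of [12, Theorem 3.1]. By convex order the same bound holds for all $r\le1$. Since $4/\pi<7/(2e)$, this proves (4) for $r\ge3/4$.

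For $r\le3/4$, let $k=\lfloor\lambda\rfloor$, $z=k+\frac12$ and $x=\lambda-z$. For $y\ge0$, $g(y)$ exceeds the affine function that agrees with it on $[k,k+1]$ by

$$\sum_{j>k}f_j(y-j)^++\sum_{1\le j\le k}f_j(j-y)^+\le\tfrac12(y-z)^2\max_{j\ge1}f_j .$$

Here we used $\sum_{i\ge0}(u-i-\frac12)^+\le u^2/2$ for $u\ge0$. Since $\operatorname{Var}Y=\lambda r$,

$$Eg(Y)\le\lambda f_k+\tfrac12(\lambda r+x^2)\max_{j\ge1}f_j. \tag{5}$$

The right side of (5) is affine in $r$, and that of (4) is concave. It is therefore enough to compare them at $r=0$ and $r=3/4$, where the right side of (4) is $0.4288\ldots$ and $0.5673\ldots$.

With $c_k=z^ze^{-z}/k!$ we have

$$\sqrt\lambda f_k=c_k\exp\Big(-\int_0^x\frac{v\,dv}{z+v}\Big)\le c_k\exp\Big(-\frac{x^2}{2\max(z,\lambda)}\Big).$$

Here $c_0=(2e)^{-1/2}$ and $c_1<0.41$. The $c_k$ decrease, because $\log(c_{k+1}/c_k)=\int_z^{z+1}\log v\,dv-\log(z+\frac12)<0$.

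If $k=0$, the maximum in (5) is $f_1=\lambda f_0$. The right side of (5), divided by $\sqrt\lambda$, is then at most

$$c_0e^{-x^2/2}(1+x^2/2)+\tfrac r2\lambda^{3/2}e^{-\lambda}\le c_0+\frac r{2e}.$$

This equals $c_0$ at $r=0$ and is less than $0.567$ at $r=3/4$.

If $k\ge1$, the maximum is $f_k$, and $z\le3\lambda/2$. With $w=x^2/(2\lambda)\le1/8$, the same quotient is at most $0.41(1+r/2+w)e^{-2w/3}$. This increases in $w$ on $[0,1/8]$. At $w=1/8$ it is less than $0.425$ for $r=0$, and less than $0.566$ for $r=3/4$. This proves (4).

For optimality, take $K=2N$ equally likely bins. Since $m\ge2\lambda P(X=0)$,

$$ED\ge2\Big(1-\frac1{2N}\Big)^N\longrightarrow\frac2{\sqrt e},\qquad Kh=2(1+r). \tag{6}$$

Now let $N\to\infty$ and $r\to0$.

(b) Put $z=4pq\le1$, so that $\varphi(2x)=(1-z\sin^2x)^N$. Apply (1) and (2), integrate by parts, and set $y=\sin x$. This gives

$$m=\frac{2Nz}\pi\int_0^1\sqrt{1-y^2}\,(1-zy^2)^{N-1}dy\le\frac{2N\sqrt z}\pi\int_0^1(1-v^2)^{N-1/2}dv=N\sqrt z\binom{2N}N4^{-N}.$$

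The inequality uses $1-y^2\le1-zy^2$ and $v=\sqrt z\,y$, and is an equality for $z=1$. Sum over the bins, using $\sum\sqrt{p_iq_i}\le\sqrt{K-1}$ and $\binom{2N}N4^{-N}<(\pi N)^{-1/2}$. □

**Remark 3.1.** By (6), the bound $\sqrt{2Kh/\pi}$ fails for $K=2N$ and $M\ge7N$ when $N$ is large. The sample size required in [2] therefore cannot be chosen independently of $K$. The case $r=0$ of (4) follows from the known bound $\max_jf_j\le(2e\lambda)^{-1/2}$; see [13].

## 4. Variance of the self distance

**Theorem 4.1.** *There is an absolute constant $N_0$ such that, for all $M\ge N\ge N_0$, all $K$ and every distribution,*

$$\operatorname{Var}D\le\Big(1-\frac1\pi\Big)^2\Big(\frac1N+\frac1M\Big).$$

The next theorem shows that this constant is optimal and describes the dependence on $K$. Let $v(N,M,K)$ be the supremum of $V$ over all distributions. In terms of the modified Bessel functions, put $\mu(s)=se^{-s}(I_0(s)+I_1(s))$, so that $\mu'(s)=e^{-s}I_0(s)$.

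**Theorem 4.2.** *(a) For all $N\le M$ and all $K$,*

$$v(N,M,K)\le1-\frac2\pi+\frac{K+12}{2N}.$$

*(b) Let $N\to\infty$ and $K/N\to\kappa\in[0,\infty]$, with $M\ge N$ arbitrary. Then*

$$\liminf v(N,M,K)\ge1-\frac2\pi+\frac1{\pi^2}\,\frac{\kappa}{\kappa+4}.$$

*For $\kappa=\infty$ the right side is read as $(1-1/\pi)^2$.*

*(c) If in addition $M=N$ and $0<\kappa<\infty$, then*

$$\lim v(N,N,K)=1-\frac2\pi+\min_{t\ge0}\,\max_{s\ge0}\Big\{t^2+\kappa\Big(\frac s\pi-\frac{\mu(s)^2}2-ts\mu'(s)\Big)\Big\}.$$

The proofs need five lemmas. A subscript $i$ refers to bin $i$. For a vector $z$, write $\bar z=\sum p_iz_i$ and $\operatorname{Var}_p(z)=\sum_{i<j}p_ip_j(z_i-z_j)^2$.

The first lemma is a finite-sample counterpart of the regression-corrected variance in Morris's limit theorem for multinomial sums [14].

**Lemma 4.3.** *Put $\tau_i=(\alpha_i^2+r\beta_i^2)/(1+r)$ and*

$$x_i=\Big[\frac{p_i}{q_i}(1-\rho_i-\tau_i)\Big]^{1/2},\qquad U=1-\bar\rho-\frac{\bar\alpha^2+r\bar\beta^2}{1+r}.$$

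*Then the $x_i$ are real, and*

$$U-2\sum p_i^2\le V\le U-\operatorname{Var}_p(x).$$

*Moreover, $V\le4q_i$ for every $i$.*

**Lemma 4.4.** *Binomial bins have the following properties.*

*(i) Always $|\alpha|,|\beta|\le1$, $\rho\le4\lambda/q$ and $\sigma^2-C\le4\lambda^2$.*

*(ii) Along any sequence with $\sigma\to\infty$, we have $\rho\to2/\pi$ and $\alpha,\beta\to0$.*

*(iii) If $N\to\infty$ and $(\lambda,r)$ converges in $(0,\infty)\times[0,1]$, then $m$, $C$ and $\sigma^2$ converge to their values for the limiting Poisson bin.*

**Lemma 4.5.** *Every binomial bin satisfies $\frac\pi2m^2\ge\sigma^2-\frac23$.*

**Lemma 4.6.** *Every Poisson bin satisfies $\frac\pi2m^2+C>\sigma^2$.*

**Lemma 4.7.** *There is an absolute constant $N_1$ such that every binomial bin with $N\ge N_1$ and $p\le1/4$ satisfies $\frac\pi2m^2+C\ge\sigma^2$.*

**Proof of Theorem 4.1.** Put $\epsilon_i=\rho_i+\frac2\pi(\gamma_i-1)$. By convexity, $U\le1-\bar\rho-\bar\gamma^2$. Completing the square in Lemma 4.3 gives

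$$V\le\Big(1-\frac1\pi\Big)^2-\sum p_i\epsilon_i-\Big(\bar\gamma-\frac1\pi\Big)^2-\operatorname{Var}_p(x). \tag{7}$$

Suppose that $V>(1-1/\pi)^2$ along a sequence with $N\to\infty$. Then all $q_i>0.1$, since $V\le4q_i$. By Lemma 4.7, eventually $\epsilon_i\ge0$ whenever $p_i\le1/4$. Hence some bin, say the first, has $p_1>1/4$. There are at most three such bins, and they have $\epsilon_i\to0$ by Lemma 4.4(ii). Thus (7) forces

$$\bar\gamma\to1/\pi,\qquad \operatorname{Var}_p(x)\to0.$$

By Lemma 4.4(ii), $\gamma_i\to0$ uniformly over the bins with $p_i\ge N^{-1/2}$. Since $|\gamma_i|\le1$, the remaining bins have total probability at least $1/\pi-o(1)$. On those bins $x_i^2\le p_i/q_i\to0$ uniformly. On the other hand, $x_1^2\ge\frac13(1-2/\pi-o(1))>\frac19$. Therefore $\operatorname{Var}_p(x)\ge1/(36\pi)-o(1)$, a contradiction. □

**Proof of Theorem 4.2.** If some $q_i<0.09$, then $V<0.36<1-2/\pi$. In the upper bounds we may therefore assume that all $q_i\ge0.09$.

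(a) We have $\sum1/q_i=\sum(1+p_i/q_i)\le K+12$. Lemmas 4.3 and 4.5 give

$$V\le1-\bar\rho\le1-\frac2\pi+\frac4{3\pi N}\sum\frac1{q_i},$$

and $4/(3\pi)<1/2$.

(b) For two equally likely bins, $V=1-\rho\to1-2/\pi$. This settles $\kappa=0$.

For $\kappa>0$, fix $a\in(0,1)$ and let $L=\lfloor\sqrt N\rfloor$. Spread probability $1-a$ equally over $L$ bins, and probability $a$ equally over the other $K-L$. Then $\sum p_i^2\to0$. Apply Lemma 4.4(ii) to the first group and Lemma 4.4(i) to the second. Lemma 4.3 yields

$$\liminf V\ge1-\frac2\pi(1-a)-\frac{4a^2}\kappa-a^2.$$

Take $a=1/(\pi(1+4/\kappa))$.

(c) Here $\alpha=\beta=\gamma$ by symmetry. For a Poisson bin with $r=1$ and $s=2\lambda$, the standard Skellam formulas give $m=\mu(s)$ and $\gamma=P(W=0)=\mu'(s)$. Put

$$A(s)=s/\pi-\mu(s)^2/2,\qquad B(s)=s\mu'(s)/2,\qquad s_i=2Np_i .$$

The differences $\rho_i-\mu(s_i)^2/s_i$ and $\gamma_i-\mu'(s_i)$ tend to zero uniformly. Indeed, Lemma 4.4 covers subsequences on which $s_i$ tends to $0$, to $\infty$, or to a finite positive limit. Hence

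$$U=1-\frac2\pi+\frac1N\sum A(s_i)-\Big(\frac1N\sum B(s_i)\Big)^2+o(1). \tag{8}$$

Let $\Psi(t)=\sup_{s\ge0}(A(s)-2tB(s))\ge0$. Since $-z^2\le t^2-2tz$, we obtain

$$\limsup v\le1-2/\pi+t^2+\kappa\Psi(t)\qquad(t\ge0). \tag{9}$$

We next show that the supremum defining $\Psi(t)$ is attained on $[0,3/2]$. The ratio $R=I_1/I_0\in(0,1)$ satisfies $R'=1-R/s-R^2$, and

$$2B'=\mu'\,[1-s(1-R)],\qquad(\mu\mu')'=\mu'^2\,[1-s(1-R^2)].$$

At a point where $s(1-R)=1$, the derivative of $s(1-R)$ would be $-R<0$. So this function never reaches $1$, and $B$ increases.

At a point where $s(1-R^2)=1$, the derivative of $s(1-R^2)$ is $(1-R)^2>0$. So $\mu\mu'$ is unimodal. It tends to $1/\pi$ at infinity and equals $0.323\ldots>1/\pi$ at $s=3/2$. Thus $A'=1/\pi-\mu\mu'\le0$ on $[3/2,\infty)$, which proves the claim.

Now maximize $\kappa A-\kappa^2B^2$ over the convex hull of $\{(A(s),B(s)):0\le s\le3/2\}$. Write a maximizer as a finite mixture $(A_*,B_*)=\sum_jw_j(A(z_j),B(z_j))$, and put $t_*=\kappa B_*$. First-order optimality gives $A_*-2t_*B_*=\Psi(t_*)$. For every $t\ge0$ it follows that

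$$t_*^2+\kappa\Psi(t_*)=\kappa A_*-\kappa^2B_*^2\le t^2+\kappa\Psi(t).$$

So $t_*$ minimizes the right side of (9). Lemma 4.6 says that $A\le2B/\pi$. Hence $\Psi(1/\pi)=0$ and $t_*\le1/\pi$.

For each $j$, take $\lfloor w_j(K-L)\rfloor$ bins of probability $z_j/(2N)$. Since $\mu'$ decreases and $\mu'(3/2)=0.367\ldots$, their total probability tends to

$$\kappa\sum_jw_j\frac{B(z_j)}{\mu'(z_j)}\le\frac{t_*}{\mu'(3/2)}<1.$$

Spread the remaining probability equally over $L$ bins. These contribute $o(1)$ to both normalized sums in (8), and $\sum p_i^2\to0$. By Lemma 4.3, $V\to1-2/\pi+\kappa A_*-\kappa^2B_*^2$, which matches (9). □

**Remark 4.1.** As $N\to\infty$, the largest normalized variance tends to $1-2/\pi=0.3633\ldots$ if and only if $K/N\to0$. This settles Conjecture 4.1 of [2] when it is read as a uniform asymptotic upper bound. If $K/N\to\infty$, the limit is $(1-1/\pi)^2=0.4647\ldots$, whatever the ratio of the sample sizes.

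**Remark 4.2.** Theorem 4.1 needs some condition on the sample sizes. Two equally likely bins with $N=M=1$ give $V=1/2$.

## 5. Numerical comparison

Table 1 compares the explicit bounds with the measurements in [2, Table 2] for the uniform distribution with $N=M=10^4$. No new simulations were run. The measurements use 1000 replicates, so the variances have a sampling error of roughly 5%.

Table 1. Measurements and bounds. Variances are in units of $10^{-5}$.

| $K$ | Measured mean | Bound in [2] | Theorem 3.1(b) | Measured variance | Bound in [2] | Theorem 4.2(a) |
|---|---|---|---|---|---|---|
| 10 | 0.0339 | 0.0357 | 0.0339 | 6.93 | 72.7 | 7.29 |
| 20 | 0.0488 | 0.0505 | 0.0492 | 7.35 | 145.4 | 7.30 |
| 40 | 0.0701 | 0.0714 | 0.0705 | 6.79 | 290.7 | 7.32 |

## 6. Conclusion and discussion

Thinly populated bins raise the worst-case constants of the self distance by a limited amount. In the mean bound, $2/\pi$ becomes $2/e$. In the large-sample variance, $1-2/\pi$ becomes $(1-1/\pi)^2$. The latter value is approached by placing probability $1/\pi$ on bins that are rarely hit and the rest on many well-populated bins. The additional variance comes from the random division of the sample between these two groups.

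We have not determined the smallest admissible $N_0$, nor the exact set of ratios $M/N$ for which the mean bound holds with the constant $2/\pi$ for all $K$.

## Appendix A. Proof of Lemma 4.3

We use the Hoeffding decomposition [15]. Number the $N+M$ observations, and let $\xi_{ik}$ be the standardized indicator that observation $k$ falls in bin $i$. The products $\xi_{iS}=\prod_{k\in S}\xi_{ik}$ form an orthonormal basis for functions of the indicators of bin $i$. For $i\ne j$,

$$E\,\xi_{iS}\xi_{jT}=\mathbf 1_{S=T}\,(-c_{ij})^{|S|},\qquad c_{ij}=\sqrt{p_ip_j/(q_iq_j)}\le1 .$$

Write

$$|W_i|=m_i+\alpha_i(X_i-\lambda_i)+\beta_i(Y_i-\lambda_i)+\sqrt{N(1+r)}\,Z_i,$$

where $Z_i$ contains the terms with $|S|\ge2$. Each $Z_i$ is orthogonal to the linear terms of every bin. By orthogonality and the Cauchy–Schwarz inequality,

$$EZ_i^2=p_iq_i(1-\rho_i-\tau_i)=q_i^2x_i^2,\qquad|EZ_iZ_j|\le c_{ij}^2q_ix_iq_jx_j=p_ip_jx_ix_j .$$

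Moreover,

$$V=\frac{\operatorname{Var}_p(\alpha)+r\operatorname{Var}_p(\beta)}{1+r}+E\Big(\sum Z_i\Big)^2=U-\sum p_iq_ix_i^2+\sum_{i\ne j}EZ_iZ_j .$$

The two-sided bound now follows from $p_iq_ix_i^2\le p_i^2$ and the identity

$$\sum_{i\ne j}p_ip_jx_ix_j=\sum p_iq_ix_i^2-\operatorname{Var}_p(x).$$

Repeat the upper estimate with $|W_1|$ replaced by zero, so that $\alpha_1=\beta_1=x_1=0$. It gives

$$\operatorname{Var}\sum_{i\ne1}|W_i|\le N(1+r)\sum_{i\ne1}(p_i\tau_i+q_ix_i^2)\le N(1+r)q_1 .$$

Also $\operatorname{Var}|W_1|\le N(1+r)q_1$. The triangle inequality in $L_2$ gives $V\le4q_1$. □

## Appendix B. Proofs of Lemmas 4.4 and 4.5

**Proof of Lemma 4.4.** Remove from $W$ the centered contribution of one observation of the first or the second sample, and call the result $W'$ or $W''$. Then

$$\alpha=E(|W'+q|-|W'-p|),\qquad\beta=r^{-1}E(|W''-rq|-|W''+rp|).$$

Thus $|\alpha|,|\beta|\le1$. The bound on $\rho$ follows from $m\le2\lambda$. Since $|W|=X+Y-2\min(X,Y)$, both kinds of bin satisfy

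$$\sigma^2-C=2\operatorname{Cov}(\min(X,Y),X+Y). \tag{10}$$

This is at most $4E(XY)=4\lambda^2$, which proves (i).

If $\sigma\to\infty$, Lindeberg's theorem shows that $W/\sigma$, $W'/\sigma$ and $W''/\sigma$ tend to the standard normal law. Their second moments are bounded, so $\rho\to2/\pi$. The integrands for $\alpha$ and $\beta$ are bounded by $1$, and equal $\operatorname{sgn}W'$ and $-\operatorname{sgn}W''$ outside $[-1,1]$. This proves (ii).

Part (iii) follows from the Poisson limit theorem, or from $\operatorname{Var}Y\to0$ for the variable $Y$ when $r\to0$. Uniform integrability holds because $Ee^X,Ee^Y\le e^{(e-1)\lambda}$. □

Lemmas 4.5 and 4.6 use the following estimate.

**Lemma B.1.** *Let $Q$ be even and $2\pi$-periodic, with $0\le Q\le1$ and*

$$Q(2x)\le1-w_1(1-\cos x)-w_2\sin^2x\qquad(0\le x\le\pi/2),$$

*where $w_1\le1$ and $w_1+\pi w_2/2\ge1$. Then, for $a>0$ and $s\ge0$,*

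$$\frac2\pi\int_0^\infty\frac{1-e^{-s(1-\cos at)/a^2}Q(at)}{t^2}\,dt>\sqrt{\frac{2s}\pi}.$$

**Proof.** By scaling take $a=1$, and apply (2). We have

$$\frac{\cos x-Q(2x)}{\sin^2x}\ge w_2-\frac{1-w_1}{1+\cos x}.$$

The right side is nonincreasing on $[0,\pi/2]$, and its integral is $\pi w_2/2-(1-w_1)\ge0$. By Chebyshev's integral inequality, its integral against the positive nonincreasing function $e^{-2s\sin^2x}$ is nonnegative. We therefore get a lower bound by replacing $Q(2x)$ with $\cos x$. With $y=\sin x$, that lower bound is

$$\frac1\pi\Big(1+\int_0^1\frac{1-e^{-2sy^2}}{y^2}dy\Big)>\frac1\pi\int_0^\infty\frac{1-e^{-2sy^2}}{y^2}dy=\sqrt{\frac{2s}\pi}.\qquad\square$$

**Proof of Lemma 4.5.** We may assume that $s=\sigma^2-2/3\ge0$. Let $Q(t)=e^{-(2/3)(1-\cos t)}$. By convexity of the exponential, Lemma B.1 applies with $w_1=0$ and $w_2=1-e^{-4/3}>2/\pi$. For $a\le1$ we have $e^{-u_a(t)}\le e^{-s(1-\cos at)/a^2}Q(at)$. By (3), $|\varphi|\le\theta e^{-u_1}+(1-\theta)e^{-u_r}$. Now (1) gives $m\ge\sqrt{2s/\pi}$. □

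## Appendix C. Proof of Lemma 4.6

The Poisson identity $\operatorname{Cov}(F(X),X)=\lambda E(F(X+1)-F(X))$, applied to both counts, gives

$$C=\lambda E(|W+1|+|W-r|-2|W|). \tag{11}$$

### C.1. The covariance is nonnegative

By continuity assume $r>0$. Put $S=X+Y/r$, so that $(1+r)(X+Y)=2rS+(1-r)W$. Given $S=k$, $W$ is a sum of $k$ independent centered steps $J$. Each equals $1$ with probability $r/(1+r)$ and $-r$ otherwise. Thus $E(|W|\mid S=k)$ is nondecreasing in $k$, and $\operatorname{Cov}(|W|,S)\ge0$.

Let $F(w)=w|w|$, and for fixed $w$ let $d(y)=F(w+y)-F(w-y)$. This function is odd, and it is convex for $y\ge0$. Hence

$$Ed(J)=\frac{rd(1)-d(r)}{1+r}\ge0.$$

Reversing the steps one at a time gives $EF(W)\ge EF(-W)$, that is, $\operatorname{Cov}(|W|,W)\ge0$. Therefore $C\ge0$.

### C.2. Large means

Suppose that $\lambda\ge\lambda_0(r):=\frac\pi2(1+r)(1-r/2)^2$. Let $\zeta,\zeta'$ be independent Bernoulli variables with mean $\eta=\frac12-\frac r4$, independent of $W$. Convexity gives $|w+1-r|+|w|\le|w+1|+|w-r|$. Together with (11), this yields

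$$E|W+\zeta-r\zeta'|\le m+\eta C/\lambda .$$

Put $b(t)=|Ee^{it\zeta}|$ and $Q=b^{1+r}$. By (3), the weighted arithmetic–geometric mean inequality and $b\le1$,

$$|\varphi(t)|\,b(t)b(rt)\le\theta e^{-u_1(t)}Q(t)+(1-\theta)e^{-u_r(t)}Q(rt).$$

For $0\le x\le\pi/2$,

$$b(2x)^2=\cos^2x+\tfrac{r^2}4\sin^2x,\qquad b(2x)\le\cos x+\tfrac r2(1-\cos x).$$

Also $Q\le(1-r)b+rb^2$. So Lemma B.1 applies with $w_1=(1-r)(1-r/2)$ and $w_2=r(1-r^2/4)$, because

$$w_1+\frac\pi2w_2=1+r\Big(\frac{\pi-3}2+\frac r2-\frac{\pi r^2}8\Big)\ge1 .$$

With $m_0=\sqrt{2/\pi}\,\sigma$, we conclude from (1) that $m+\eta C/\lambda>m_0$.

If $m>m_0$, Lemma 4.6 follows from $C\ge0$. Otherwise, note that $\lambda\ge\lambda_0(r)$ is equivalent to $\lambda/\eta\ge\pi m_0$. Hence

$$C>\pi m_0(m_0-m)\ge\tfrac\pi2(m_0^2-m^2)=\sigma^2-\tfrac\pi2m^2 .$$

### C.3. Small means

The function $\lambda_0$ decreases on $[0,1]$, with $\lambda_0(0)=\pi/2$ and $\lambda_0(1/2)<4/3$. It remains to treat $\lambda\le4/3$ for all $r$, and $4/3\le\lambda\le\pi/2$ for $r\le1/2$.

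By (10) and the Poisson identity for $X$, we have $\sigma^2-C=2EH(Y)$, where

$$H(y)=(\lambda-y)(g(y)+\lambda-y)+\lambda(g(y)-g(y-1)).$$

Between consecutive integers, $g$ is affine with slope at most $1$, so $H$ is convex there. Thus $H\le\tilde H$, its linear interpolant at the integers. Put

$$c=g(\lambda),\qquad\Phi=2\pi cg-\pi c^2-\tilde H.$$

Since $m=2Eg(Y)$ and $z^2\ge2cz-c^2$, it suffices to prove $E\Phi(Y)>0$.

Taking second differences shows that the slope of $\Phi$ jumps by $f_j(2\pi c-d_j)$ at each integer $j\ge1$, where

$$d_j=2(\lambda-j)+1+2P(X>j)/f_j .$$

The $d_j$ decrease in $j$. For $\lambda\le\pi/2$ we have $P(X>2)/f_2\le(\lambda/3)/(1-\lambda/4)\le0.55\lambda$, and so

$$d_2\le3.1\lambda-3\le1.3\lambda\le2\pi\lambda e^{-\lambda}\le2\pi c .$$

Only the jump at $1$ can therefore be negative. It equals $-\delta$, where

$$\delta=2-(2+3\lambda-2\lambda^2)e^{-\lambda}-2\pi c\lambda e^{-\lambda}.$$

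Jensen's inequality for the convex function $\Phi(y)+\delta^+(1-y)^+$ on $[0,\infty)$ gives

$$E\Phi(Y)\ge\Phi(\lambda)-\delta^+\omega,\qquad\omega=E(1-Y)^+-(1-\lambda)^+. \tag{12}$$

By convex order, $0\le\omega\le e^{-\lambda}-(1-\lambda)^+$ for all $r$, and $\omega\le(1+\lambda)e^{-2\lambda}$ for $r\le1/2$.

*Case $\lambda\le1$.* Here $c=\lambda e^{-\lambda}$, $\omega\le\lambda^2/2$ and $\tilde H(\lambda)=\lambda(1-\lambda)+\lambda(2\lambda-1)e^{-\lambda}$. Therefore

$$\frac{e^{2\lambda}\Phi(\lambda)}{\lambda^2}=\pi-\sum_{k\ge1}\frac{2^k-k2^{k-1}+2k-1}{k!}\lambda^{k-1}\ge\pi-2-\frac{3\lambda}2-\frac{\lambda^2}6+\frac{3\lambda^3}8+\frac{13\lambda^4}{40}+\frac{13\lambda^5}{80},$$

since the omitted terms are positive. Similarly,

$$e^{2\lambda}\delta=-\lambda-(2\pi-2)\lambda^2+\sum_{k\ge3}\frac{2^{k+1}+2k^2-5k-2}{k!}\lambda^k .$$

The coefficients in this last sum are positive. So $e^{2\lambda}\delta/\lambda^3$ increases, and is at most $2e^2-3e-2\pi<0.35$. Using $\lambda^2\le\lambda$ and $\lambda^3\ge\lambda^4\ge\lambda^5$ in (12), we get

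$$\frac{e^{2\lambda}}{\lambda^2}E\Phi(Y)\ge\pi-2-\frac53\lambda+\frac{11}{16}\lambda^5\ge\pi-2-\frac43\Big(\frac{16}{33}\Big)^{1/4}>0.02 .$$

*Case $1\le\lambda\le\pi/2$.* Put $x=\lambda-1\le0.58$. Here $c=\lambda^2e^{-\lambda}$ and $\tilde H(\lambda)=x(1-x)+(1+3x^2+2x^3)e^{-\lambda}$. On this interval, power series give

$$(1-x)e^{2x}\le1+x-\tfrac23x^3-\tfrac23x^4,\qquad e^x\le1+x+0.62x^2 .$$

It follows that

$$\begin{aligned}e^{2\lambda}\Phi(\lambda)&=\pi(1+x)^4-e^2x(1-x)e^{2x}-e(1+3x^2+2x^3)e^x\\&\ge0.42+2.45x+x^2(1.62-1.03x-2.43x^2)\\&\ge0.42+2.45x=:\ell(\lambda).\end{aligned}$$

The function $G(\lambda)=e^\lambda\delta=2e^\lambda-2-3\lambda+2\lambda^2-2\pi\lambda^3e^{-\lambda}$ is convex on $[1,\pi/2]$, because

$$G''=2e^\lambda+4-2\pi\lambda(\lambda^2-6\lambda+6)e^{-\lambda}\ge2e+4-2\pi/e>0.$$

Direct evaluation gives

$$G(1)<0.13<\ell(1),\qquad G(4/3)<1.22<\ell(4/3),\qquad0.62\,G(\pi/2)<1.74<\ell(\pi/2).$$

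By convexity, $e^{2\lambda}\delta^+\omega\le G^+<\ell$ on $[1,4/3]$. On $[4/3,\pi/2]$ with $r\le1/2$, we have $(1+\lambda)e^{-\lambda}<0.62$, and so $e^{2\lambda}\delta^+\omega\le0.62\,G^+<\ell$. In both cases (12) gives $E\Phi(Y)>0$. □

## Appendix D. Proof of Lemma 4.7

If $\lambda\le1/5$, then $m\ge2\lambda P(X=0)\ge1.6\lambda$. Hence $\frac\pi2m^2\ge4\lambda^2\ge\sigma^2-C$, by Lemma 4.4(i).

For large $\lambda$ we show that, uniformly in $p\le1/4$ and $r\le1$,

$$C=\sqrt{\frac2\pi}\,\frac{(q-p)(1+r+r^2)}{3(1+r)}\,\sigma+O(1). \tag{13}$$

Put $k(t)=(1-e^{it})/(q+pe^{it})$. The denominator has real part at least $1/2$. The pointwise form of (1) gives

$$C=\frac{2\sigma^2}{\pi(1+r)}\int_0^\infty\operatorname{Re}\big[\varphi(t)(k(t)+k(-rt))\big]\frac{dt}{t^2}.$$

On $[0,\pi]$, (3) gives $|\varphi(t)|\le e^{-\sigma^2t^2/\pi^2}$. Put $\kappa_3=\sigma^2(q-p)(1-r)$. Taylor's theorem gives

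$$k(t)+k(-rt)=-i(1-r)t+\tfrac12(q-p)(1+r^2)t^2+O(t^3)$$

and $\log\varphi(t)=-\sigma^2t^2/2-i\kappa_3t^3/6+O(\sigma^2t^4)$. Using $|e^z-e^w|\le|z-w|\max(|e^z|,|e^w|)$, we obtain

$$\varphi(t)=e^{-\sigma^2t^2/2}(1-i\kappa_3t^3/6)+O\big((\sigma^2t^4+\sigma^4t^6)e^{-\sigma^2t^2/\pi^2}\big).$$

Up to $O(\sigma^{-2})$, the integral over $[0,\pi]$ is therefore

$$\int_0^\infty e^{-\sigma^2t^2/2}\Big[\frac{(q-p)(1+r^2)}2-\frac{\kappa_3(1-r)t^2}6\Big]dt=\sqrt{\frac\pi2}\,\frac{(q-p)(1+r+r^2)}{3\sigma}.$$

For $t>\pi$, use $|k(t)|\le4|\sin(t/2)|$ and write (3) as

$$|\varphi(t)|\le\exp\{-2Npq\sin^2(t/2)-2Mpq\sin^2(rt/2)\}.$$

Since $ye^{-Ly^2}\le L^{-1/2}$ and $M\ge N$, the integrand is $O(\sigma^{-1}t^{-2}e^{-Npq\sin^2(t/2)})$. Summing over periods, its integral is $O(\sigma^{-2})$. This proves (13).

By (13), there is an absolute constant $\Lambda$ such that $C\ge2/3$ whenever $\lambda\ge\Lambda$. Lemma 4.5 then gives the required inequality.

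Finally, suppose that the inequality fails along a sequence with $N\to\infty$ and $1/5\le\lambda\le\Lambda$. Pass to a subsequence on which $(\lambda,r)$ converges. Lemma 4.4(iii) then contradicts the strict inequality in Lemma 4.6. □
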